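# The Generalization Difference of Low-Bit Neural Networks at Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Daliri, Song and Yang [DSY24] define the *generalization difference* as the gap between the predictions of a 1-bit network and its full-precision counterpart, and state that it becomes negligible for wide two-layer networks. We show that it does not: under their hypotheses, one training example in dimension three forces a gap of $0.019$ at arbitrarily large width. We then determine how far additional bits can reduce the gap. As in their quantizer, each neuron chooses its own weight values, but it may now use $K=2^b$ of them, and the width is unlimited. Against full-precision predictors of unit kernel norm, the best achievable worst-case gap lies between $e^{-O(K\log K)}$ and $e^{-\Omega(K)}$. Thus $(1+o(1))\log_2\log(1/\epsilon)$ bits are necessary and sufficient for gap $\epsilon$, whereas every fixed number format needs $\Omega(\log(1/\epsilon))$ bits. Against networks of unit path norm, which may have learned features, the best achievable root-mean-square gap is $\Theta(K^{-9/4})$. These bounds hold with absolute constants in every dimension $d\ge 2K$.

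## 1 Introduction

Storing weights in a few bits greatly reduces the cost of running a large model. Experiments with BitNet [WMD+23] suggest that even one bit per weight loses little once the model is large enough. This raises the question of whether width can replace precision.

Daliri, Song and Yang [DSY24] study this question for two-layer ReLU networks in the Neural Tangent Kernel (NTK) regime. Their Theorem 5.2 states that a 1-bit network and a full-precision network, trained from the same initialization, agree on any test input to any prescribed accuracy, provided that the width is large and the output scale is small. Their quantizer gives each neuron its own real scale and offset, so the available weight directions form a continuum. Impossibility results for a fixed finite set of weights therefore do not apply to it.

In this paper, we determine how small the generalization difference can be when each neuron chooses its own $K$ weight values. Section 4 treats the kernel regime. We first give a counterexample to the statement above, valid for every method of training the 1-bit network. We then show that the optimal gap is positive for every $K$, but exponentially small in $K$ uniformly in the dimension.

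Section 5 allows the full-precision network to learn features. Here the gap decays only polynomially, and we prove matching upper and lower bounds of order $K^{-9/4}$. The worst case is a single neuron whose weights form an arithmetic progression.

## 2 Related Work

**Expressivity of Quantized Networks.** Binarized networks with one hidden layer are not universal on real inputs [YGRC21], while deep quantized networks can be [DLXS19]. Ou, Schenkel and Bölcskei [OSB24] study the minimax error of deep networks with finite-precision weights. Zhang [Zha26] gives non-universality results for 1-bit models and upper bounds on rounding error. These works fix the set of weight values in advance. Learned sets of values, called codebooks, are common in practice [HMD16, KHG+24]. We know of no earlier matching bounds for per-neuron codebooks at unlimited width.

**Ridge Functions with Restricted Directions.** Ridge functions with directions in a given set are dense exactly when no nonzero homogeneous polynomial vanishes on that set [VK61, LP93]. The Vandermonde polynomial in $K+1$ coordinates vanishes on all vectors with at most $K$ distinct entries, so non-density of our classes follows from this criterion. Our contribution is the size of the error, a question posed for general direction sets by Stewart and Jorgensen [SJ18]. Our proofs borrow the Bargmann transform [Bar61] and the stability identity of the Lax–Wendroff scheme [LW60]. Keeping a few outlying weights exact is a device used in [KHG+24].

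**Kernels for Low-Bit Training.** The NTK [JGH18, ADH+19] describes wide full-precision networks. Zhang, Yin and Wang [ZYW22] derive a different kernel for a model of binary-weight networks. Eamaz [Eam26] shows that straight-through training of three-layer networks follows a possibly asymmetric kernel and can fail. Those results concern particular training rules. Our lower bounds hold for all of them.

## 3 Preliminary

We define the quantized networks in Section 3.1, their full-precision counterparts in Section 3.2, and the gap between them in Section 3.3. Throughout, $K\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Quantization

After dequantization, a neuron of [DSY24] with latent weight $w$ uses the vector
$$\sqrt{V(w)}\cdot\mathsf{Sign}(w-E(w)\mathbf 1_d)+E(w)\mathbf 1_d,$$
where $E(w)$ and $V(w)$ are the mean and variance of the entries of $w$. This vector has at most two distinct entries.

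**Definition 3.1.** Let $\mathcal Q_K\subset\mathbb R^d$ be the set of vectors with at most $K$ distinct entries. Let $\mathcal N_K$ be the linear span of the functions $\mathsf{ReLU}(\langle w,x\rangle)$ with $w\in\mathcal Q_K$. Let $\mathcal R_K\supset\mathcal N_K$ be the span of the functions $\phi(\langle w,x\rangle)$ with $w\in\mathcal Q_K$ and $\phi$ measurable of polynomial growth.

Every 1-bit network of [DSY24] lies in $\mathcal N_2$, at every width and training step. We prove our upper bounds for $\mathcal N_K$. Our lower bounds hold even for $\mathcal R_K$, which allows biases and other activations.

### 3.2 Classic NTK Setup

The full-precision network is
$$f'_t(x)=\frac{\kappa}{\sqrt m}\sum_{r=1}^m a_r\,\mathsf{ReLU}(\langle w_r(t),x\rangle),\qquad \kappa\in(0,1].$$
The initial weights $w_r(0)\sim N(0,I_d)$ and the fixed uniform signs $a_r$ are independent. The hidden weights follow gradient descent with step size $\eta$ on $\frac12\sum_i(f'(x_i)-y_i)^2$.

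On the unit sphere, the normalized NTK is $k(\langle x,x'\rangle)=2\langle x,x'\rangle\Pr_w[\langle w,x\rangle\ge0,\langle w,x'\rangle\ge0]$. Explicitly,
$$k(s)=s\Big(1-\frac{\arccos s}{\pi}\Big)=\frac s2+\frac{s\arcsin s}{\pi}.$$
Let $\mathcal H$ be its reproducing kernel Hilbert space. For small $\kappa$ and large $m$, training approaches the minimum-norm interpolant in $\mathcal H$ [JGH18, ADH+19]. We use this only as motivation, and prove the one case we need in Lemma B.1.

### 3.3 Optimal Generalization Difference

Write $\|f\|_\gamma=(\mathbb E|f(x)|^2)^{1/2}$ for $x\sim N(0,I_d)$. Let $\mathcal P$ be the set of networks $\sum_r a_r\mathsf{ReLU}(\langle w_r,x\rangle)$ with real weights and path norm $\sum_r|a_r|\|w_r\|_2\le1$. We define
$$\mathsf G_{\rm ker}(K,d)=\sup_{\|f'\|_{\mathcal H}\le1}\ \inf_{f\in\mathcal N_K}\ \sup_{\|x\|_2=1}|f(x)-f'(x)|,\qquad
\mathsf G_{\rm path}(K,d)=\sup_{f'\in\mathcal P}\ \inf_{f\in\mathcal N_K}\|f-f'\|_\gamma .$$
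The first quantity uses arbitrary unit test inputs, as in [DSY24]. The second uses random test inputs.

## 4 Generalization Difference in the Kernel Regime

Section 4.1 shows that width does not close the gap at one bit. Section 4.2 shows how quickly additional bits close it.

### 4.1 A Gap at Every Width

**Theorem 4.1 (One-bit counterexample).** Let $d\ge3$ and $u=(0,1,2,0,\dots,0)/\sqrt5$, and train $f'$ on the single example $(u,1)$. Let $\delta\in(0,1)$, $\kappa+1/(\kappa\sqrt m)\le c\delta$ and $0<\eta\kappa^2\le1$. With probability at least $1-\delta$, for all $t\ge C/(\eta\kappa^2)$ and all $f\in\mathcal R_2$,
$$\max_\sigma|f(\sigma u)-f'_t(\sigma u)|>0.019,$$
where $\sigma$ ranges over the six permutations of the first three coordinates.

*Proof sketch.* Two of the first three weights of any 1-bit neuron are equal, so the alternating sum of $f$ over the six inputs is zero. The same sum for $f'_t$ is close to $0.1197$. The complete proof is in Appendix B. ∎

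**Comparison with [DSY24].** For this dataset, the kernel eigenvalue $\lambda$ of [DSY24] is $\kappa^2$ times the fraction of quantized neurons active on $u$. By symmetry, $\lambda\ge\kappa^2/4$ with probability tending to one. Take $\kappa=1/\log^2m$, with $m$ large and $\eta$ small. Then the hypotheses of their Theorem 5.2 hold with $\epsilon_{\rm quant}=\delta=0.01$, and applying it to each of the six inputs contradicts Theorem 4.1. The proof there applies Hoeffding's inequality over the signs $a_r$ to trained neurons, which depend on those signs.

### 4.2 Dependence on Precision

**Theorem 4.2 (Kernel regime).**

- Part 1. If $d\ge K+1$, then $\mathsf G_{\rm ker}(K,d)\ge cK^{-5/2}/(K+1)!$, even with $\mathcal R_K$ in place of $\mathcal N_K$.
- Part 2. For every $d$, $\mathsf G_{\rm ker}(K,d)\le Ce^{-cK}$.

*Proof sketch.* Part 1 uses the alternating sum over $K+1$ coordinates (Appendix B). For Part 2, we construct a signed measure on $\mathcal Q_K$ whose Fourier transform is within $Ce^{-cK}$ of the Gaussian one on all of $\mathbb R^d$. We then substitute it for the Gaussian in an integral formula for $k$ (Appendix C). ∎

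**Fixed Number Formats.** The 1-bit quantizer has a second natural extension: fix $K$ values in advance, as integer and floating-point formats do, and let each neuron choose only a scale and an offset. The two extensions coincide for $K=2$. For large $K$, the second is exponentially worse.

**Proposition 4.3.** Let $d\ge3$ and fix a set $\mathcal C$ of $K$ reals. There is a unit vector $u$ with the following property. Every bias-free two-layer ReLU network whose weights have the form $\alpha q+\beta\mathbf 1_d$, with $q\in\mathcal C^d$, differs from $k(\langle u,\cdot\rangle)$ by at least $1/(5K^3)$ at some unit input.

*Proof.* Consider the unit circle in the plane $x_1+x_2+x_3=0$, $x_4=\dots=x_d=0$. The offsets have no effect there, so the kinks of all such networks lie in one set of at most $2K^3$ points. Hence some arc of half-length $\theta=\pi/(2K^3)$ has no interior kink.

Let $u$ be its midpoint and $x_\pm$ its endpoints. Every network is linear on this arc, so $f(x_+)+f(x_-)-2f(u)\cos\theta=0$. For $k(\langle u,\cdot\rangle)$, the same expression equals $-2\theta\cos\theta/\pi$. The error at one of the three points is therefore at least $\theta\cos\theta/(2\pi)\ge1/(5K^3)$. ∎

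## 5 Generalization Difference Beyond the Kernel Regime

A kernel predictor averages over neurons in all directions. A network that learns features can concentrate on one direction, and this makes it much harder to quantize.

**Theorem 5.1 (The $9/4$ law).**

- Part 1. If $d\ge2K$, then $\mathsf G_{\rm path}(K,d)\ge cK^{-9/4}$, even with $\mathcal R_K$ in place of $\mathcal N_K$.
- Part 2. For every $d$, $\mathsf G_{\rm path}(K,d)\le CK^{-9/4}$.

*Proof sketch.* We show that $K$-valued neurons resolve plane waves $e^{\mathrm i\xi\langle u,x\rangle}$ up to frequency $\Lambda\asymp K^{3/2}$. Well below this frequency, every plane wave can be approximated with exponentially small error. Well above it, the wave in direction $u\propto(1,2,\dots,2K)$ is almost orthogonal to all of $\mathcal R_K$. The part of a ReLU above frequency $\Lambda$ has norm of order $\Lambda^{-3/2}$. Appendices D and E give the complete proofs. ∎

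**Scaling Law in the Number of Bits.** Setting $K=2^b$ in Theorems 4.2 and 5.1 gives the following.

**Proposition 5.2.** As $\epsilon\to0$, the least number of bits per weight that achieves gap $\epsilon$ in all dimensions is
$$(1+o(1))\log_2\log(1/\epsilon)\ \text{ for }\mathsf G_{\rm ker},\qquad \tfrac49\log_2(1/\epsilon)+O(1)\ \text{ for }\mathsf G_{\rm path}.$$

The contrast is not caused by the two choices of norm. For 1-homogeneous functions, $\|\cdot\|_\gamma$ is at most $\sqrt d$ times the supremum on the sphere. So at $d=2K$, the kernel gap is exponentially small in either norm.

**Scope.** The results concern one hidden layer, and the bit counts exclude the $K$ real codebook entries of each neuron. The upper bounds are existence results: we do not bound the width they need, or claim that straight-through training attains them. A factor $\log K$ remains between the exponents in Theorem 4.2.

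## 6 Conclusion

Width does not make a two-layer 1-bit network equivalent to a full-precision one. With per-neuron codebooks of $b$ bits, the remaining gap is doubly exponentially small in $b$ for kernel predictors. For networks of unit path norm it is of order $2^{-9b/4}$, and no width, activation or training method improves this rate.

# Appendix

**Roadmap.** Appendix A collects basic tools. Appendix B proves the lower bounds of Section 4, and Appendix C proves the upper bound. Appendices D and E prove the two parts of Theorem 5.1.

## A Preliminary

For a finite signed measure $\mu$, write $\widehat\mu(v)=\int e^{\mathrm i\langle w,v\rangle}\,d\mu(w)$. We use the identity
$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos\xi y}{\xi^2}\,d\xi.\tag{1}$$

**Fact A.1.** The space $\mathcal N_K$ contains all linear functions. If $\mu$ is a finite signed measure on $\mathcal Q_K$ with finite first absolute moment, then $\int|\langle w,x\rangle|\,d\mu(w)$ is a limit of elements of $\mathcal N_K$, both uniformly on the sphere and in $\|\cdot\|_\gamma$.

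*Proof.* The set $\mathcal Q_K$ is symmetric and contains the coordinate vectors. So $\mathcal N_K$ contains the linear functions and each $|\langle w,\cdot\rangle|$ with $w\in\mathcal Q_K$. The integral is a Bochner integral in $C(S^{d-1})$ of elements of $\mathcal N_K$, so it lies in their closure. Convergence in $\|\cdot\|_\gamma$ follows by homogeneity. ∎

For a polynomial $P(z)$, let $[P]_J$ be the sum of its coefficients of degree at most $J$.

**Fact A.2.** Let $P$ have coefficients in a complex Banach space, and let $B_\tau=\max_{|z|=\tau}\|P(z)\|$.

- Part 1. If $\tau\ge2$, then $\|P(1)-[P]_J\|\le\tau^{-J}B_\tau$.
- Part 2. If $0<\tau\le1/2$, then $\|[P]_J\|\le2\tau^{-J}B_\tau$.

*Proof.* By Cauchy's estimate, the coefficient of degree $l$ has norm at most $\tau^{-l}B_\tau$. Sum the geometric series. ∎

Both upper bounds use the following construction. It rounds every coordinate to a common codebook and then corrects up to $J$ coordinates at a time.

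**Lemma A.3.** Let $\mu_1,\dots,\mu_d$ be signed measures on a finite set $\mathcal C\subset\mathbb R$, and let $\nu_1,\dots,\nu_d$ be probability measures on $\mathbb R$. Then
$$\mu=\sum_{S\subseteq[d],\,|S|\le J}\ \bigotimes_{j\in S}(\nu_j-\mu_j)\otimes\bigotimes_{j\notin S}\mu_j$$
is concentrated on $\mathcal Q_{|\mathcal C|+J}$. Moreover, $\widehat\mu(v)=[P]_J$ for
$$P(z)=\prod_j\big(\widehat\mu_j(v_j)+z(\widehat\nu_j(v_j)-\widehat\mu_j(v_j))\big).$$

*Proof.* In the term indexed by $S$, all coordinates outside $S$ lie in $\mathcal C$. The formula for $\widehat\mu$ follows by expanding the product. ∎

## B Lower Bounds in the Kernel Regime

### B.1 Training on One Example

**Lemma B.1.** Suppose that:

- $u$ and $x$ are unit vectors, and $f'$ is trained on the example $(u,1)$;
- $0<\eta\kappa^2\le1$;
- $\beta:=(\kappa+1/(\kappa\sqrt m))/\delta\le c$.

Then with probability at least $1-\delta$, for all $t\ge0$,
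$$|f'_t(x)-k(\langle u,x\rangle)|\le2(1-\eta\kappa^2/8)^t+C\beta.$$

*Proof.* Put $R=16/(\kappa\sqrt m)$. By the Markov and Chebyshev inequalities, with probability at least $1-\delta$ the following hold at initialization for both $v\in\{u,x\}$:

1. $|f'_0(v)|\le C\beta<1$.
2. At most $C\beta m$ neurons have $|\langle w_r(0),v\rangle|\le R$.
3. The fraction $p_v$ of neurons active on both $u$ and $v$ is within $C\beta$ of its mean.
4. At least $m/8$ neurons have $a_r=1$ and are active on $u$.

Let $\ell_t=1-f'_t(u)$, so that $\ell_0\in(0,2)$. One step adds $\eta\kappa m^{-1/2}a_r\ell_tu$ to each neuron active on $u$. Neuron $r$ thus changes $f'(u)$ by $\theta_r\eta\kappa^2\ell_t/m$ for some $\theta_r\in[0,1]$. While $\ell_t\ge0$, the neurons in item 4 stay active and have $\theta_r=1$. By induction, $0\le\ell_t\le2(1-\eta\kappa^2/8)^t$.

It follows that $s_t:=\eta\kappa^2\sum_{j<t}\ell_j\le16$. Each neuron therefore moves by at most $R$, and changes the output at any unit input by at most $16/m$. Neurons not counted in item 2 for either input keep both activation patterns. Hence
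$$f'_t(v)=s_t\langle u,v\rangle p_v+O(\beta)=\tfrac12s_t\,k(\langle u,v\rangle)+O(\beta).$$
Taking $v=u$ gives $s_t/2=1-\ell_t+O(\beta)$. Taking $v=x$ and using $|k|\le1$ completes the proof. ∎

### B.2 Alternating Sums

**Lemma B.2.** Let $\sigma$ range over the permutations of the first $K+1$ coordinates. For all $f\in\mathcal R_K$ and $u\in\mathbb R^d$, we have $\sum_\sigma\operatorname{sgn}(\sigma)f(\sigma u)=0$.

*Proof.* Each $w\in\mathcal Q_K$ is fixed by a transposition of two of these coordinates. Composing $\sigma$ with this transposition preserves $\langle w,\sigma u\rangle$ and reverses the sign of $\sigma$. So the terms of each neuron cancel in pairs. ∎

*Proof of Theorem 4.1.* The inner products $\langle u,\sigma u\rangle$ are $1,\frac25,\frac25$ for even $\sigma$, and $\frac45,\frac45,\frac15$ for odd $\sigma$. The linear part of $k$ cancels, leaving
$$\sum_\sigma\operatorname{sgn}(\sigma)k(\langle u,\sigma u\rangle)=\frac1\pi\Big(\frac\pi2+\frac45\arcsin\frac25-\frac85\arcsin\frac45-\frac15\arcsin\frac15\Big)>0.1197.$$
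By Lemma B.2, every $f\in\mathcal R_2$ differs from $k(\langle u,\cdot\rangle)$ by more than $0.1197/6=0.01995$ at one of the six inputs. Apply Lemma B.1 to each input with failure probability $\delta/6$. For suitable $c$ and $C$, it puts $f'_t$ within $0.0009$ of $k(\langle u,\cdot\rangle)$ at all six. ∎

*Proof of Theorem 4.2, Part 1.* Let $u$ be the unit vector proportional to $(0,1,\dots,K,0,\dots,0)$. The function $f'=k(\langle u,\cdot\rangle)$ has $\|f'\|_{\mathcal H}=1$. The arcsine series gives $k(s)=\sum_lc_ls^l$, with all $c_l\ge0$ and $c_l\ge cl^{-3/2}$ for even $l\ge2$. Define
$$A_l:=\sum_\sigma\operatorname{sgn}(\sigma)\langle u,\sigma u\rangle^l=\frac1{(K+1)!}\Big\|\sum_\sigma\operatorname{sgn}(\sigma)(\sigma u)^{\otimes l}\Big\|_2^2\ge0.$$
For $\sigma\ne\mathrm{id}$ we have $\|u-\sigma u\|_2^2\ge2K^{-3}$, so $0\le\langle u,\sigma u\rangle\le1-K^{-3}$. Thus $A_l\ge1-(K+1)!\,e^{-K^2}\ge1/2$ for $l\ge K^5$. The alternating sum of $f'$ is therefore $\sum_lc_lA_l\ge cK^{-5/2}$. It has $(K+1)!$ terms, so Lemma B.2 gives the claim. ∎

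## C Upper Bound in the Kernel Regime

### C.1 A $K$-Valued Substitute for the Gaussian

**Lemma C.1.** For every $d$ and every $K\ge C$, there is a finite signed measure $\mu$ on $\mathcal Q_K$, with all absolute moments finite, such that $\Delta(v):=\widehat\mu(v)-e^{-\|v\|_2^2/2}$ satisfies
$$|\Delta(v)|+|\partial_x^2\Delta(v)|\le Ce^{-cK}$$
for all $v\in\mathbb R^d$ and all unit $x$. Here $\partial_x$ is the derivative in $v$ along $x$.

*Proof.* Let $M=\lfloor K/3\rfloor$ and $J=\lfloor\theta M\rfloor$, where $\theta\in(0,1)$ is an absolute constant chosen below. Draw independent standard Gaussians $g_1,\dots,g_M$. Apply Lemma A.3 with each $\mu_j$ uniform on $\{\pm g_1,\dots,\pm g_M\}$ and each $\nu_j=N(0,1)$. Let $\mu$ be the average of the resulting measure over $g$. It is concentrated on $\mathcal Q_{2M+J}\subseteq\mathcal Q_K$ and has all absolute moments.

Define
$$\varphi(s)=e^{-s^2/2},\quad q(s)=\frac1M\sum_{a=1}^M\cos(g_as),\quad\psi_z=q+z(\varphi-q),\quad P(z;v)=\mathbb E\prod_j\psi_z(v_j).$$
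Then $\Delta=[P]_J-P(1)$. Fix $x$ and $v$, where by continuity we may assume $v\ne0$. We apply Fact A.2 to the pair $(P,\partial_x^2P)$, writing $\|P(z)\|=|P(z;v)|+|\partial_x^2P(z;v)|$. Put
$$\omega(s)=\min\{1,s^2\},\qquad D=\sum_j\omega(v_j),\qquad W_z=\exp\sum_j(|\psi_z(v_j)|-1).$$

**Derivatives.** Let $Z=1+\frac1M\sum_ag_a^2$. For $|z|\le2$ we have $|\psi_z'|\le CZ\sqrt\omega$ and $|\psi_z''|\le CZ$. The product $\prod_j|\psi_z(v_j)|$, with at most two factors omitted, is at most $e^2W_z$. Also, $\sum_j|x_j|\sqrt{\omega(v_j)}\le\sqrt D$. Therefore
$$\|P(z)\|\le C(1+D)\,\mathbb E[Z^2W_z]\le C(1+D)(\mathbb EW_z^2)^{1/2},\tag{2}$$
where the first step uses the product rule, and the second uses Cauchy–Schwarz and $\mathbb EZ^4\le C$.

**Two moment bounds.** Let $X=\frac1D\sum_j|q(v_j)-\varphi(v_j)|$ and $Y=\frac1D\sum_j(1-|q(v_j)|)$. We claim that
$$\mathbb Ee^{\lambda X}\le2e^{C\lambda^2/M}\quad(0\le\lambda\le cM),\qquad\mathbb Ee^{-\lambda Y}\le(1+c\lambda/M)^{-M/2}\quad(\lambda\ge0).\tag{3}$$
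By Jensen's inequality with weights $\omega(v_j)/D$, it suffices to treat a single coordinate $s\ne0$.

The variable $(\varphi(s)-q(s))/\omega(s)$ is the centered average of $M$ independent copies of $(1-\cos g_1s)/\omega(s)\in[0,2+g_1^2]$. These are sub-exponential uniformly in $s$, which gives the first bound.

The variable $(1-|q(s)|)/\omega(s)$ is at least the average of $M$ independent copies of $U=\sin^2(g_1s)/(2\omega(s))$. The density of $g_1s$ modulo $\pi$ is at most $C/\sqrt{\omega(s)}$, so $\Pr[U\le y^2]\le Cy$ for $y\ge0$. Thus, for $a\ge0$,
$$\mathbb Ee^{-aU}\le\int_0^1e^{-ay^2/C^2}dy\le\int_0^1(1+cay^2)^{-3/2}dy=(1+ca)^{-1/2}.$$
Taking $a=\lambda/M$ gives the second bound.

**Case 1: $D\le c_1M$.** Let $|z|=2$. Since $\varphi\le1-\omega/3$, we have $|\psi_z|\le1-\omega/3+3|q-\varphi|$. If the absolute constant $c_1$ is small enough, (3) gives
$$\mathbb EW_z^2\le e^{-2D/3}\,\mathbb Ee^{6DX}\le2e^{-D/3}.$$
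Then $\|P(z)\|\le C$ by (2). Part 1 of Fact A.2 gives $\|P(1)-[P]_J\|\le C2^{-J}$.

**Case 2: $\rho:=D/M>c_1$.** Require $\theta\le c_1/2$, and let $|z|=\theta/\rho\le1/2$. From $|\psi_z|\le|q|+|z||q-\varphi|$ we get $W_z\le e^{-DY+\theta MX}$. For small $\theta$, Cauchy–Schwarz and (3) give
$$(\mathbb EW_z^2)^{1/2}\le2e^{\theta M}(1+c\rho)^{-M/8}.$$
By (2) and Part 2 of Fact A.2,
$$\|[P]_J\|\le C(1+M\rho)(e\rho/\theta)^{\theta M}(1+c\rho)^{-M/8}.$$
Fix $\theta$ so small that $(e\rho/\theta)^\theta\le(1+c\rho)^{1/16}$ for all $\rho\ge c_1$. For $M\ge32$, the right side is then at most $Ce^{-cM}$. Finally, $\|v\|_2^2\ge D>c_1M$ implies
$$\|P(1)\|\le(2+\|v\|_2^2)e^{-\|v\|_2^2/2}\le Ce^{-cM}.$$
In both cases the error is at most $Ce^{-cK}$. ∎

### C.2 Proof of Theorem 4.2, Part 2

Since $\mathsf G_{\rm ker}\le1$, we may assume that $K$ is large. Let $\mu$ and $\epsilon=Ce^{-cK}$ be as in Lemma C.1, and let $\gamma_d=N(0,I_d)$. For unit $x$ and any $v$, identity (1) gives
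$$\Big|\int|\langle w,x\rangle|e^{\mathrm i\langle w,v\rangle}d(\mu-\gamma_d)(w)\Big|\le\frac2\pi\int_0^\infty\frac{|\Delta(v)-\frac12\Delta(v+\xi x)-\frac12\Delta(v-\xi x)|}{\xi^2}\,d\xi\le2\epsilon,\tag{4}$$
because the numerator is at most $\min\{2\epsilon,\xi^2\epsilon/2\}$.

**One kernel function.** Let $\tau=\epsilon^{1/4}$. Choose a smooth $h:\mathbb R\to[-1,1]$ that equals $\operatorname{sgn}y$ for $\tau\le|y|\le1/\tau$, vanishes for $|y|\ge2/\tau$, and has $|h'|\le C/\tau$ and $|h''|\le C/\tau^2$. The function $p(y)=yh(y)-h'(y)$ satisfies
$$\|\widehat p\|_{L^1}\le C(\|p\|_{L^2}+\|p'\|_{L^2})\le C\tau^{-3}.$$
For unit $u$ and $s=\langle u,x\rangle$, Gaussian integration by parts along $u$ gives
$$\int|\langle w,x\rangle|\,p(\langle w,u\rangle)\,d\gamma_d=s\int\operatorname{sgn}(\langle w,x\rangle)\,h(\langle w,u\rangle)\,d\gamma_d=\frac2\pi s\arcsin s+O(\tau).$$
By Fourier inversion of $p$ and (4), replacing $\gamma_d$ with $\mu$ changes the left side by $O(\epsilon\tau^{-3})=O(\tau)$. Fact A.1 now shows that each $k(\langle u,\cdot\rangle)$ is within $C\tau$ of $\mathcal N_K$, uniformly on the sphere.

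**The unit ball of $\mathcal H$.** By the Hahn–Banach theorem, the uniform distance from $f'$ to $\mathcal N_K$ equals $\sup_\nu\int f'd\nu$. The supremum is over signed measures $\nu$ on the sphere that annihilate $\mathcal N_K$ and have total variation at most one. Each such $\nu$ satisfies $|\int k(\langle u,x\rangle)d\nu(x)|\le C\tau$ for all unit $u$. For $\|f'\|_{\mathcal H}\le1$, the reproducing property gives
$$\int f'd\nu\le\Big(\iint k(\langle u,x\rangle)\,d\nu(x)\,d\nu(u)\Big)^{1/2}\le C\epsilon^{1/8}.\qquad∎$$

## D Lower Bound Beyond the Kernel Regime

Let $N=2K\le d$.

### D.1 A Polynomial That Detects Repeated Weights

**Lemma D.1.** Suppose that:

- $L\ge15$ and $v=L\cdot(1,2,\dots,N,0,\dots,0)$;
- $\zeta$ has independent standard complex Gaussian entries, with $\mathbb E|\zeta_j|^2=1$.

Then there is a polynomial $P$, with coefficients continuous in $L$, such that:

- Part 1. $P(w-v)=0$ for all $w\in\mathcal Q_K$.
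- Part 2. $(\mathbb E|P(\zeta)-1|^2)^{1/2}\le(15/L)^{2K}$.

*Proof.* With all indices in $[N]$, define
$$b_j(\zeta)=1-\prod_{l\ne j}\Big(1-\frac{(\zeta_j-\zeta_l)^2}{L^2(j-l)^2}\Big),\qquad P=\sum_{|S|<K}\ \prod_{j\in S}b_j\prod_{j\notin S}(1-b_j).$$

**Proof of Part 1.** If $w_j=w_l$ for some $l\ne j$, then $b_j(w-v)=1$. When $w\in\mathcal Q_K$, this holds for at least $N-K=K$ indices $j$. Every $S$ with $|S|<K$ omits one of them, so every term of $P$ vanishes.

**Proof of Part 2.** Let $q_j=\sum_{l\ne j}|\zeta_j-\zeta_l|^2/(L^2(j-l)^2)$. Then $|1-b_j|\le e^{q_j}$ and $|b_j|\le e^{q_j}-1\le q_je^{q_j}$. Moreover,
$$Q:=\sum_jq_j\le\frac{4\pi^2}{3L^2}\sum_j|\zeta_j|^2\le\frac{14}{L^2}\sum_j|\zeta_j|^2.$$
The sum defining $P$ would equal one if it ran over all $S$. With $\tau=L^2/112\ge1$, we therefore have
$$|1-P|\le e^Q\sum_{|S|\ge K}\prod_{j\in S}q_j\le e^Q\tau^{-K}\prod_j(1+\tau q_j)\le\tau^{-K}e^{2\tau Q}.$$
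Since $\mathbb Ee^{|\zeta_j|^2/2}=2$, it follows that $\mathbb E|1-P|^2\le\tau^{-2K}2^N=(224/L^2)^{2K}$. ∎

**Lemma D.2.** With $L$ and $v$ as above, there is a function $F_L$ such that $\mathbb E[F_L(x)f(x)]=0$ for all $f\in\mathcal R_K$, where $x\sim N(0,I_d)$, and
$$\|F_L-e^{-\mathrm i\langle v,\cdot\rangle}\|_\gamma\le(15/L)^{2K}.$$

*Proof.* Obtain $\widetilde P(x)$ from $P$ by replacing each monomial $\zeta^\alpha$ with $(-\mathrm i)^{|\alpha|}\mathrm{He}_\alpha(x)$, where $\mathrm{He}_\alpha$ is the probabilists' Hermite polynomial. Both families are orthogonal with squared norms $\alpha!$. So $\|\widetilde P-1\|_\gamma^2=\mathbb E|P(\zeta)-1|^2$, and $F_L(x)=\widetilde P(x)e^{-\mathrm i\langle v,x\rangle}$ satisfies the norm bound.

For real $y$, we have $\mathbb E[\mathrm{He}_\alpha(x)e^{\mathrm i\langle y,x\rangle}]=(\mathrm iy)^\alpha e^{-\|y\|_2^2/2}$. Hence, for $w\in\mathcal Q_K$,
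$$\mathbb E[F_L(x)e^{\mathrm i\langle w,x\rangle}]=P(w-v)e^{-\|w-v\|_2^2/2}=0.$$
All real multiples of $w$ also lie in $\mathcal Q_K$. So the image of the complex measure $F_L\,d\gamma_d$ under $x\mapsto\langle w,x\rangle$ has zero Fourier transform, and is zero. Thus $F_L$ annihilates every $\phi(\langle w,\cdot\rangle)$. ∎

### D.2 Proof of Theorem 5.1, Part 1

Let $L$ be a large absolute constant. Put $\Lambda=\|v\|_2\le L(2K)^{3/2}$, $u=v/\Lambda$ and $f'=\mathsf{ReLU}(\langle u,\cdot\rangle)\in\mathcal P$. Define
$$F=\int_1^2F_{sL}\,ds,\qquad F_0(x)=\int_1^2e^{-\mathrm is\Lambda\langle u,x\rangle}ds.$$
By Lemma D.2, $F$ annihilates $\mathcal R_K$. For large $L$, and simultaneously for all $K\ge2$,
$$\Lambda^2\|F-F_0\|_\gamma\le1800K^3(15/L)^{2K-2}\le1/12.$$
Since $|F_0(x)|\le\min\{1,2/(\Lambda|\langle u,x\rangle|)\}$, we have $\|F_0\|_\gamma\le C\Lambda^{-1/2}$. Hence also $\|F\|_\gamma\le C\Lambda^{-1/2}$.

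For $g\sim N(0,1)$ and $\xi\ge1$, integration by parts on $[0,\infty)$ gives
$$\mathbb E[\mathsf{ReLU}(g)e^{-\mathrm i\xi g}]=-(2\pi)^{-1/2}\xi^{-2}+O(\xi^{-3}).$$
So $|\mathbb E[F_0f']|\ge\Lambda^{-2}/6$ for large $L$, and therefore $|\mathbb E[Ff']|\ge\Lambda^{-2}/12$. For every $f\in\mathcal R_K$, Cauchy–Schwarz now gives
$$\|f'-f\|_\gamma\ge\frac{|\mathbb E[F(f'-f)]|}{\|F\|_\gamma}\ge c\Lambda^{-3/2}\ge cK^{-9/4}.\qquad∎$$

## E Upper Bound Beyond the Kernel Regime

By the triangle inequality and Fact A.1, it suffices to approximate $|\langle u,x\rangle|$ for a unit vector $u$. We may assume $d>K\ge13$, since the bound is trivial otherwise. Let $J=\lfloor K/13\rfloor$, and let $T$ index the $8J$ entries of $u$ that are largest in absolute value. Then $|u_j|\le J^{-1/2}$ for $j\notin T$.

### E.1 Rounding One Coordinate

For $|\theta|\le1$, let $\lambda_\theta$ be the signed measure with masses $\theta(\theta-1)/2$, $1-\theta^2$ and $\theta(\theta+1)/2$ at $-1$, $0$ and $1$. These are the Lax–Wendroff weights. Define the error $\mathcal E_\theta(y)=1-e^{-\mathrm i\theta y}\widehat\lambda_\theta(y)$.

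**Lemma E.1.** For $g\sim N(0,1)$, $a\in\mathbb R$ and $z\in\mathbb C$,
$$\mathbb E|1+(z-1)\mathcal E_\theta(ag)|^2\le1+8\theta^2a^4(|z|+|z|^2).$$

*Proof.* We have $\widehat\lambda_\theta(y)=1-\theta^2(1-\cos y)+\mathrm i\theta\sin y$, so
$$|1-\mathcal E_\theta(y)|^2=1-\theta^2(1-\theta^2)(1-\cos y)^2.$$
The functions $\widehat\lambda_\theta(y)$ and $e^{\mathrm i\theta y}$ agree to first order at zero, and their second derivatives differ by at most $3|\theta|$. Thus $|\mathcal E_\theta(y)|\le\frac32|\theta|y^2$. Combining these two facts gives
$$|\mathcal E_\theta(y)|^2\le2\operatorname{Re}\mathcal E_\theta(y)\le\tfrac52\theta^2y^4.$$
The imaginary part of $\mathcal E_\theta$ is odd. So $\beta:=2\,\mathbb E\,\mathcal E_\theta(ag)$ is real, and $\mathbb E|\mathcal E_\theta(ag)|^2\le\beta\le8\theta^2a^4$. The expectation in the lemma is therefore at most
$$1+\beta\operatorname{Re}(z-1)+\beta|z-1|^2=1+\beta(|z|^2-\operatorname{Re}z).\qquad∎$$

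### E.2 Rounding a Plane Wave

**Lemma E.2.** There is a finitely supported signed measure $\mu$ on $\mathbb R^{T^c}$, of total mass one, whose support vectors have at most $5J$ distinct entries, with the following property. Write
$$\widehat\mu(\xi x_{T^c})=e^{\mathrm i\xi\langle u_{T^c},x_{T^c}\rangle}\Phi_\xi(x).$$
Then for all $\xi>0$, with $s=\xi J^{-3/2}$ and an absolute constant $C_1\ge1$,
$$\|1-\Phi_\xi\|_\gamma\le C_1^J\max\{s^{2J},s^{4J}\}.$$

*Proof.* The points $\pm l^2J^{-5/2}$, for $l\in[J]$, divide $[-J^{-1/2},J^{-1/2}]$ into $2J-1$ cells. Let $\mathcal C$ consist of their endpoints and midpoints, so $|\mathcal C|\le4J$. For $j\notin T$, write $u_j=c_j+\theta_jh_j$, where $c_j$ and $h_j$ are the midpoint and half-length of a cell containing $u_j$. We claim that
$$|\theta_j|h_j^2\le3|u_j|J^{-5/2}.\tag{5}$$
In the central cell, this holds because $h_j=J^{-5/2}$ and $|\theta_j|h_j=|u_j|$. In any other cell, it holds because $h_j=(l+\frac12)J^{-5/2}$ and $|u_j|\ge l^2J^{-5/2}$ for some $l\ge1$.

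Apply Lemma A.3 on the coordinates outside $T$. Take $\nu_j=\delta_{u_j}$, and let $\mu_j$ be the image of $\lambda_{\theta_j}$ under $y\mapsto c_j+h_jy$. Then $\Phi_\xi=[P]_J$, where
$$P(z)=\prod_{j\notin T}\big(1+(z-1)\mathcal E_{\theta_j}(\xi h_jx_j)\big).$$
Note that $P(1)=1$, and that taking $\xi=0$ shows $\widehat\mu(0)=1$. We have
$$\|P(z)\|_\gamma\le\exp\Big(4\xi^4(|z|+|z|^2)\sum_{j\notin T}\theta_j^2h_j^4\Big)\le\exp\big(36Js^4(|z|+|z|^2)\big),$$
where the first step uses independence and Lemma E.1, and the second uses (5) and $\|u\|_2=1$.

If $s\le1$, apply Part 1 of Fact A.2 with $\tau=2s^{-2}$. If $s>1$, apply Part 2 with $\tau=s^{-4}/2$. In both cases $s^4(\tau+\tau^2)\le6$, and the claim follows. ∎

### E.3 Proof of Theorem 5.1, Part 2

The bound in Lemma E.2 grows at high frequencies. We use the coordinates in $T$ to remove those frequencies.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $a=(8C_1)^{-1/2}$ and $\Lambda=aJ^{3/2}$. Define a signed measure $\mu_T$ on $\mathbb R^T$, with a real Schwartz density, by
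$$\widehat\mu_T(v)=e^{\mathrm i\langle u_T,v\rangle}\chi\big(\|v\|_2/(\Lambda\sqrt{8J})\big).$$
The product $\mu_T\otimes\mu$ has total mass one and is concentrated on $\mathcal Q_{13J}\subseteq\mathcal Q_K$. By Fact A.1, the function $f(x)=\int|\langle w,x\rangle|\,d(\mu_T\otimes\mu)(w)$ lies in the closure of $\mathcal N_K$.

Put $y=\langle u,x\rangle$ and $R=\|x_T\|_2/\sqrt{8J}$. By (1), we have $f(x)-|y|=\frac2\pi(I_1+I_2)$, where
$$I_1=\int_0^\infty\frac{1-\chi(\xi R/\Lambda)}{\xi^2}\cos(\xi y)\,d\xi,\qquad I_2=\int_0^\infty\frac{\chi(\xi R/\Lambda)}{\xi^2}\operatorname{Re}\big[e^{\mathrm i\xi y}(1-\Phi_\xi(x))\big]\,d\xi.$$

**Bounding $I_1$.** Directly, $|I_1|\le2R/\Lambda$. One integration by parts gives $|I_1|\le CR^2/(\Lambda^2|y|)$. Together these imply
$$|I_1|\le\frac{C(1+R^2)}{\Lambda(1+\Lambda|y|)}.$$
The vector $x-yu$ is Gaussian, is independent of $y$, and has covariance at most $I_d$. So $\mathbb E[R^4\mid y]\le C(1+y^4)$, and
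$$\|I_1\|_\gamma^2\le\frac C{\Lambda^2}\int_{\mathbb R}\frac{(1+y^4)e^{-y^2/2}}{(1+\Lambda|y|)^2}\,dy\le C\Lambda^{-3}.$$

**Bounding $I_2$.** The variable $R$ depends only on $x_T$, so it is independent of $\Phi_\xi$. The chi-squared lower tail gives $\Pr[R\le\varepsilon]\le(e\varepsilon^2)^{4J}\le(2\varepsilon)^{8J}$ for all $\varepsilon>0$. Therefore
$$\begin{aligned}\|I_2\|_\gamma&\le\int_0^\infty\xi^{-2}\Pr[R\le\Lambda/\xi]^{1/2}\,\|1-\Phi_\xi\|_\gamma\,d\xi\\&\le C_1^J\int_0^\infty s^{-2}\min\{1,(2a/s)^{4J}\}\max\{s^{2J},s^{4J}\}\,ds\\&\le2C_1^J(2a)^{2J-1}=a^{-1}2^{-J}.\end{aligned}$$
The first step uses Minkowski's inequality and independence. The second uses Lemma E.2 and the substitution $\xi=sJ^{3/2}$. The third splits the integral at $2a\le1$: the integrand is at most $s^{2J-2}$ below this point, and at most $(2a)^{2J}s^{-2}$ above it.

Combining the two bounds gives $\|f-|\langle u,\cdot\rangle|\|_\gamma\le CJ^{-9/4}+C2^{-J}\le CK^{-9/4}$. ∎
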